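# The threshold θ = 2/3 for convergence of square-root path-following iterates in a wide neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iterates of the full-Newton-step method for convex quadratic programming that uses the square-root direction and the update $\mu:=(1-\theta)\mu$. We prove that if $\theta\le 2/3$, every infinite run that eventually satisfies $x_iz_i\ge\min\{2\theta^2,3/5\}\mu$ converges to the analytic center of the optimal set. Strict complementarity is not assumed. The result covers the default short-update algorithm and, for each $\theta\le2/3$, all runs started sufficiently near the end of the central path. The constant $2/3$ is sharp: for $2/3<\theta\le0.67$, a problem in four variables has an open set of runs that satisfy the same bound and do not converge. If the bound on $x_iz_i$ is dropped, convergence can fail for every $\theta\in(0,1)$.

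**Mathematical subject classification:** 90C20, 90C51, 37N40.

**Key words:** convex quadratic programming, interior point methods, square-root direction, analytic center, period doubling.

## 1 Introduction

We consider the convex quadratic program (QP)

$$\min_x\ c^Tx+\tfrac12x^TQx,\quad\text{s.t. } Ax=b,\ x\ge0,$$

together with its dual

$$\max_{x,y,z}\ b^Ty-\tfrac12x^TQx,\quad\text{s.t. } A^Ty+z-Qx=c,\ z\ge0,$$

where $Q\in\mathbb R^{n\times n}$ and $A\in\mathbb R^{m\times n}$.

Achache [1], extending work of Darvay [4] on linear programs, solves these problems by applying full Newton steps to the equations $\sqrt{x_iz_i/\mu}=1$. The parameter $\mu$ is multiplied by $1-\theta$ before each step. For $\theta=1/(2\sqrt n)$ he proves that the duality gap decreases geometrically. When the optimal solution is not unique, this leaves a basic question open. Do the iterates converge, to which solution, and for which $\theta$?

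For the classical Newton direction, convergence of the iterates was studied by Gonzaga and Tapia [5] for linear programs, and by Bonnans and Gonzaga [2] for monotone complementarity problems with a strictly complementary solution. A quadratic program need not have such a solution, and this affects the local behavior of interior point methods [9]. We know of no corresponding result for the square-root method. Its behavior is different, because the products $x_iz_i/\mu$ follow a nonlinear recursion of their own even when $x$ does not move.

We show that for $\theta\le2/3$ the iterates converge to the analytic center of the optimal set, provided that they stay positive and eventually satisfy

$$x_iz_i\ge\gamma\mu\quad(i=1,\dots,n),\qquad \gamma=\min\{2\theta^2,\,3/5\}. \tag{1}$$

This is a componentwise condition whose constant does not depend on $n$. It holds for the algorithm of [1]. On every problem and for every $\theta\le2/3$, it also holds for runs started near the end of the central path. We then show that $2/3$ cannot be increased and that (1) cannot be omitted.

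The closest earlier results concern affine scaling for linear programs. Tsuchiya and Muramatsu [11] proved convergence of the primal method and of its dual estimates for step fractions up to $2/3$. Hall and Vanderbei [6] showed that the dual estimates can oscillate beyond this value. Bruin, Fokkink, Gu and Roos [3] found period doubling at $2/3$ for a primal-dual affine scaling method. Those methods have no centering term. Here the threshold appears in a path-following method, and the oscillation affects the primal iterates themselves. We borrow the splitting into large and small variables from [2], and the use of a potential attached to the optimal face is in the spirit of [11].

Section 2 states the problem. Section 3 examines one step near the optimal set. Section 4 contains the convergence theorems and the counterexamples, and Section 5 concludes.

Products, quotients and square roots of vectors are componentwise. The vector of ones is $e$, the Euclidean norm is $\|\cdot\|$, and $v_T$ is the subvector of $v$ indexed by $T$.

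## 2 The statement of the problem

We keep the assumptions of [1].

- **Positive semidefiniteness (PSD).** $Q=Q^T$ is positive semidefinite.
- **Interior point condition (IPC).** Some primal-dual feasible point has $x>0$ and $z>0$.
- **Full rank (FR).** The rows of $A$ are linearly independent.

By (FR), $y$ is an affine function of $(x,z)$, so we omit it. Let $\mathcal F$ be the affine set of pairs $(x,z)$, of any sign, with $Ax=b$ and $z-Qx-c\in\operatorname{range}A^T$. Any two of its points satisfy

$$(x-x')^T(z-z')=(x-x')^TQ(x-x')\ge0. \tag{2}$$

The optimal set $\mathcal S=\{(x,z)\in\mathcal F: x,z\ge0,\ x^Tz=0\}$ is nonempty, convex and compact (see, e.g., [12]). Let $B$ be the set of indices $i$ for which $x_i>0$ somewhere on $\mathcal S$, and define $N$ in the same way for $z_i$. These sets are disjoint. Put $J=B\cup N$, and let $T$ be the set of remaining indices. Strict complementarity means $T=\emptyset$, and we do not assume it.

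The *analytic center* $(x^*,z^*)$ is the unique maximizer over $\mathcal S$ of

$$\sum_{i\in B}\log x_i+\sum_{i\in N}\log z_i .$$

For $0<\theta<1$ we use the constants

$$\rho=\frac1{\sqrt{1-\theta}},\qquad\lambda=\frac1{2-\theta},\qquad\kappa=2\lambda-1=\frac\theta{2-\theta},\qquad\omega=1-\kappa^2=\frac{4(1-\theta)}{(2-\theta)^2}.$$

At $\theta=2/3$ they are $\rho=\sqrt3$, $\lambda=3/4$, $\kappa=1/2$ and $\omega=3/4$.

## 3 The square-root direction near the optimal set

Let $(x,z)\in\mathcal F$ be positive, let $\mu>0$, and put

$$v=\sqrt{xz/\mu},\qquad\delta=\|e-v\|,\qquad\mu_+=(1-\theta)\mu.$$

The direction of [1] is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z-Q\Delta x=0,\qquad z\Delta x+x\Delta z=2\left(\sqrt{\mu_+xz}-xz\right). \tag{3}$$

Thus $(x_+,z_+)=(x+\Delta x,z+\Delta z)$ is the unique point of $\mathcal F$ of the form

$$x_+=\sqrt{\mu_+x/z}\,(e+h),\qquad z_+=\sqrt{\mu_+z/x}\,(e-h) \tag{4}$$

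with $h\in\mathbb R^n$. This representation also appears in [10]. Since $\Delta x\Delta z=\mu_+((e-\rho v)^2-h^2)$, inequality (2) gives

$$\|h\|\le\|e-\rho v\|. \tag{5}$$

The new point is positive exactly when all $|h_i|<1$. In that case $v_+=\sqrt{x_+z_+/\mu_+}$ satisfies

$$v_+^2=e-h^2,\qquad (e-v_+)^2=h^2\,\frac{e-v_+}{e+v_+}. \tag{6}$$

On $J$ we introduce scaled large variables $\xi$ and scaled small variables $\sigma$:

$$(\xi_i,\sigma_i)=\left(\frac{x_i}{x_i^*},\frac{x_i^*z_i}{\omega\mu}\right)\ \ (i\in B),\qquad(\xi_i,\sigma_i)=\left(\frac{z_i}{z_i^*},\frac{z_i^*x_i}{\omega\mu}\right)\ \ (i\in N).$$

Put $u=\sqrt{\xi\sigma}=v_J/\sqrt\omega$. The last equation of (3) becomes

$$\lambda\frac{\xi_+}{\xi}+(1-\lambda)\frac{\sigma_+}{\sigma}=\frac{e}{\sqrt{\xi\sigma}}. \tag{7}$$

Set $a=u\xi_+/\xi$ and $d=a-u$, so that $u\sigma_+/\sigma=(e-\lambda a)/(1-\lambda)$. For $i\in J$, both new variables are positive exactly when $0<a_i<1/\lambda$. In that case

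$$(u_+)_i=f(a_i),\qquad f(t)=\sqrt{\frac{t(1-\lambda t)}{1-\lambda}}. \tag{8}$$

We shall use the identities

$$\omega f(t)^2=1-(2\lambda t-1)^2,\qquad f(t)^2-t^2=\frac{t(1-t)}{1-\lambda}. \tag{9}$$

If the large variables do not move, then $a=u$ and each $u_i$ is iterated by $f$. Our first lemma describes this scalar iteration.

**Lemma 3.1.** *The only positive fixed point of $f$ is $1$. An orbit of least period two exists if and only if $\theta>2/3$. It is then unique, and its points and multiplier are*

$$t_\pm=\frac{1\pm\sqrt{2\kappa-1}}{2\kappa},\qquad\Lambda=f'(t_+)f'(t_-)=1-\frac{2\kappa(2\kappa-1)}{(1-\kappa)^3}.$$

*If $\theta\le2/3$, then $f$ maps $I=[1/(2\lambda),1/\sqrt\omega]\subset(0,1/\lambda)$ into itself, and every orbit in $I$ tends to $1$.*

**Proof.** The first assertion follows from (9). Let $t\ne t'$ be positive. By adding and subtracting, the equations $(1-\lambda)t'^2=t(1-\lambda t)$ and $(1-\lambda)t^2=t'(1-\lambda t')$ are equivalent to

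$$t^2+t'^2=t+t'=1/\kappa.$$

Hence $(t-t')^2=(2\kappa-1)/\kappa^2$, which gives the condition $\kappa>1/2$ and the points $t_\pm$. The formula for $\Lambda$ follows from

$$f'(t)=\frac{1-2\lambda t}{2(1-\lambda)f(t)},\qquad t_+t_-=\frac{1-\kappa}{2\kappa^2}.$$

Now let $\theta\le2/3$. The right endpoint of $I$ is $\rho/(2\lambda)<1/\lambda$. On $I$ the function $f$ decreases from $\rho/(2\lambda)$ to $\sqrt{\rho^3(2-\rho)}/(2\lambda)$. Since $\rho^3\le3\rho\le1+\rho+\rho^2$, we have

$$\rho^3(2-\rho)-1=(\rho-1)(1+\rho+\rho^2-\rho^3)\ge0.$$

Therefore $f(I)\subset I$. The map $f\circ f$ is increasing on $I$, so its orbits converge to its only fixed point there, which is $1$. □

The next lemma shows that the displacement of the large variables is almost orthogonal to every vector of small variables. Its distance estimate is the error bound of Mangasarian and Shiau [8].

**Lemma 3.2.** *There is a constant $C$, depending only on the problem, with the following property. Let $(x,z)\in\mathcal F$ be nonnegative, and put $g=C(\sqrt{x^Tz}+x^Tz)$. Let $\sigma'$ be the vector of small variables of any point of $\mathcal F$. Then*

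$$\operatorname{dist}((x,z),\mathcal S)\le g,\qquad|(\xi-e)^Te|\le g,\qquad|(\xi-e)^T\sigma'|\le g\|\sigma'\|.$$

**Proof.** By (2),

$$x^Tz=(x-x^*)^TQ(x-x^*)+(x^*)^Tz+(z^*)^Tx, \tag{10}$$

and the three terms are nonnegative. Hence $\mathcal S$ consists of the nonnegative points of $\mathcal F$ that satisfy the linear equations $Qx=Qx^*$ and $(x^*)^Tz+(z^*)^Tx=0$. By (10), their residuals at $(x,z)$ are $O(\sqrt{x^Tz})$ and $O(x^Tz)$. Hoffman's theorem [7] bounds the distance to a nonempty polyhedron by a constant times the residual of its defining system. This proves the first estimate.

It remains to show that the other two expressions vanish when $(x,z)\in\mathcal S$. In that case $x-x^*\in\ker A\cap\ker Q$ and $z-z^*\in\operatorname{range}A^T$. For $(x',z')\in\mathcal F$ we obtain

$$(x-x^*)^Tz'=(x-x^*)^Tz^*=0,\qquad(z-z^*)^Tx'=(z-z^*)^Tx^*=0,$$

so $(\xi-e)^T\sigma'=0$. The segment from $(x,z)$ to $(x^*,z^*)$ extends beyond $(x^*,z^*)$ within $\mathcal S$. Optimality of the analytic center along this segment gives $(\xi-e)^Te=0$. □

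We now apply these estimates to one Newton step.

**Lemma 3.3.** *Fix $\gamma_0>0$. Suppose that $\mu\le1$ and $\gamma_0\le v_i^2\le2$ for all $i$. Then $\xi$, $e/\xi$ and $d$ are $O(1)$. Whether or not the new point is positive,*

$$u^Td=O(\sqrt\mu),\qquad e^Td=\lambda\|d\|^2+O(\sqrt\mu),\qquad e^T(\xi_+-\xi)=O(\sqrt\mu), \tag{11}$$

$$\|h_T\|^2\le\|e-v_T\|^2+O(\sqrt\mu), \tag{12}$$

$$\|\xi-e\|^2=O\left(\|u-e\|^2+\sqrt\mu\right). \tag{13}$$

*The constants depend only on the problem, $\theta$ and $\gamma_0$.*

**Proof.** Lemma 3.2 bounds $\xi$, and (10) gives $e^T\sigma\le2n/\omega$. Since $\xi_i\sigma_i\ge\gamma_0$, the vector $e/\xi$ is also bounded. By (4) and (5), $\Delta x/x$ and $\Delta z/z$ are bounded. Hence so are $d$ and $\sigma_+$.

For a sufficiently small constant $\alpha>0$, the point $(x,z)+\alpha(\Delta x,\Delta z)$ is therefore positive and has gap $O(\mu)$. Apply Lemma 3.2 to this point and to $(x,z)$. As $\xi$ depends linearly on $(x,z)$, we get

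$$(\xi-e)^Tp=O(\sqrt\mu),\qquad(\xi_+-e)^Tp=O(\sqrt\mu)\qquad\text{for }p\in\{e,\sigma,\sigma_+\}. \tag{14}$$

Now (11) follows from

$$(\xi_+-\xi)^T\sigma=u^Td,\qquad(1-\lambda)(\xi_+-\xi)^T\sigma_+=e^Td-\lambda u^Td-\lambda\|d\|^2.$$

For (12), apply (2) to $(x_+,z_+)$ and $\rho^{-1}(x,z)+(1-\rho^{-1})(x^*,z^*)$. By (4), the indices in $T$ contribute $\mu_+(\|e-v_T\|^2-\|h_T\|^2)$. The indices in $J$ contribute

$$\omega\left(\xi_+-e-\rho^{-1}(\xi-e)\right)^T\left(\mu_+\sigma_+-\rho^{-1}\mu\sigma\right),$$

which is $O(\mu^{3/2})$ by (14).

Finally, $(\xi-e)^T(\sigma-e)=O(\sqrt\mu)$ and $\sigma=u^2/\xi$ give

$$\sum_{i\in J}\frac{(\xi_i-1)^2}{\xi_i}=\sum_{i\in J}\frac{(\xi_i-1)(u_i^2-1)}{\xi_i}+O(\sqrt\mu).$$

Bounding each numerator on the right by $\frac12(\xi_i-1)^2+\frac12(u_i^2-1)^2$ yields (13). □

## 4 Description of the algorithm and convergence of its iterates

### 4.1 The algorithm

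The input is $\theta\in(0,1)$, a positive pair $(x^0,z^0)\in\mathcal F$, and $\mu_0>0$. We omit the stopping test, since we are interested in the limit.

**begin**

&emsp;**for** $k=0,1,2,\dots$ **do**

&emsp;&emsp;$\mu_{k+1}:=(1-\theta)\mu_k$;

&emsp;&emsp;solve (3) at $(x^k,z^k)$ with $\mu_+=\mu_{k+1}$;

&emsp;&emsp;$(x^{k+1},z^{k+1}):=(x^k+\Delta x,\ z^k+\Delta z)$;

&emsp;**end**

**end**

A run is called *infinite* if all its iterates are positive. The default setting of [1] is $\theta=1/(2\sqrt n)$ and $\mu_0=(x^0)^Tz^0/n$, with $\delta<1/2$ at the start.

### 4.2 Convergence analysis

In this subsection $\theta\le2/3$. Put $\beta=0$ if $\theta\le3/5$, and $\beta=3$ otherwise. Define

$$\psi(t)=t-1-\log t,\qquad V(t)=2(t-1)^2-\beta\psi(t),\qquad\nu=(4+\beta)\lambda-2>0.$$

Our potential is

$$\Phi=\sum_{i\in J}\left[V(u_i)+\beta\psi(\xi_i)\right].$$

The following lemma expresses its decrease through the scalar function

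$$G(a,u)=V(a)-V(f(a))+\nu(a-u)^2.$$

**Lemma 4.1.** *Under the hypotheses of Lemma 3.3, if the new point is positive, then*

$$\Phi_+=\Phi-\sum_{i\in J}G(a_i,u_i)+O(\sqrt\mu).$$

**Proof.** Since $a/u=\xi_+/\xi$, the logarithms cancel in

$$\sum_{i\in J}\left[V(a_i)-V(u_i)+\beta\psi((\xi_+)_i)-\beta\psi(\xi_i)\right].$$

What remains is $4u^Td+2\|d\|^2-(4+\beta)e^Td+\beta e^T(\xi_+-\xi)$. By (11), this equals $-\nu\|d\|^2+O(\sqrt\mu)$. Add $\sum_i[V(f(a_i))-V(a_i)]$ and use (8). □

The next lemma is the main step. At $\theta=2/3$ we have $f'(1)=-1$, so the quadratic term of $V(a)-V(f(a))$ at $a=1$ vanishes. The value $\beta=3$ cancels the cubic term and leaves a positive quartic one.

**Lemma 4.2.** *Let $u>0$ and $0<a<1/\lambda$ be scalars with $\omega u^2\ge\gamma$ and $\omega f(a)^2\ge\gamma$, where $\gamma$ is as in (1). Then $G(a,u)>0$ unless $a=u=1$.*

**Proof.** Since $G(1,u)=\nu(1-u)^2$, we may assume $a\ne1$. Write $a=M(1+t)$ and $f(a)=M(1-t)$, with $M>0$ and $|t|<1$. By (9), $t$ has the sign of $a-1$. The relation $\lambda a^2+(1-\lambda)f(a)^2=a$ gives

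$$M-1=\frac{t(1-2\kappa-t)}{1+2\kappa t+t^2}. \tag{15}$$

Substitution in $V$ gives

$$V(a)-V(f(a))=2t\left[(M-1)(4M-\beta)+\beta\left(\frac{\operatorname{artanh}t}{t}-1\right)\right]. \tag{16}$$

*Case 1: $\theta\le3/5$.* Here $\beta=0$ and $\kappa\le3/7$, and it suffices to prove $t(M-1)>0$. For $a<1$ this follows from (15). Let $a>1$. We have

$$4\kappa^2(1-\kappa^2)\le\frac{1440}{2401}<\frac35,\qquad4\kappa^2(1-\kappa^2)=\theta^2(1+\kappa)^3(1-\kappa)\le\frac{27}{16}\theta^2.$$

If $a\ge2-2\kappa$, then (9) would give $\omega f(a)^2\le4\kappa^2(1-\kappa^2)<\gamma$. Hence $a<2-2\kappa$, and

$$f(a)^2-(2-a)^2=\frac{(a-1)(2-2\kappa-a)}{1-\lambda}>0.$$

Thus $M>1$, as required.

*Case 2: $3/5<\theta\le2/3$.* Here $\beta=3$, $\gamma=3/5$, $\nu\ge3$ and $3/4\le\omega\le40/49$. The hypotheses and (9) imply

$$u>\frac67,\qquad\frac67<f(a)\le\frac2{\sqrt3},\qquad a\ge\frac{1-\sqrt{2/5}}{2\lambda}>\frac6{25}.$$

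Also $V'(r)=(r-1)(4r-3)/r$, so $V$ decreases on $[3/4,1]$ and increases on $[1,\infty)$. We distinguish three ranges of $a$.

(i) Let $a>1$, so that $t>0$. The second term in the bracket of (16) exceeds $t^2$. If $M\ge1$, the first term is nonnegative. If $M<1$, then $1-M<t^2$ by (15) and $4M-3<1$, so the first term exceeds $-t^2$. In both cases $G>0$.

(ii) Let $3/4\le a<1$. If $f(a)\le1$, then $V(f(a))<V(a)$, because $f(a)>a$. Otherwise (9) gives $1<f(a)\le f_0(a)$, where $f_0(a)=\sqrt{a(4-3a)}$ is the map $f$ for $\theta=2/3$. It therefore suffices to prove that

$$Z(a)=V(a)-V(f_0(a))+3\max\{6/7-a,0\}^2>0.$$

Use (15) and (16) for $f_0$, with $t=-s$ and $D=1-s+s^2$. Then $1-M=s^2/D$ and $a=1-s/D$. The range $36/43\le a<1$ corresponds to $0<s\le1/7$. Since $3(s^{-1}\operatorname{artanh}s-1)\le s^2/(1-s^2)$, in this range

$$V(a)-V(f_0(a))\ge2s^3\left[\frac{1-s-3s^2}{D^2}-\frac1{1-s^2}\right]=\frac{2s^4(1-7s+3s^2+2s^3)}{D^2(1-s^2)}>0.$$

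On $[3/4,36/43]$ we have $48/43\le f_0<1.15$. Hence $0<V'(f_0)<0.21$ and $|f_0'|=(3a-2)/f_0<1/2$. As $V'(a)\le0$,

$$Z'(a)<0.105-6\left(\frac67-\frac{36}{43}\right)=0.105-\frac{36}{301}<0.$$

Thus $Z(a)\ge Z(36/43)>0$ on this interval too.

(iii) Let $6/25<a<3/4$. Then

$$V(f(a))\le\max\{V(6/7),V(2/\sqrt3)\}<0.02.$$

Put $g(a)=V(a)+3(6/7-a)^2$. The quadratic $ag'(a)=10a^2-\frac{85}7a+3$ is positive at $0$ and negative at $3/4$. So $g$ first increases and then decreases on $(0,3/4]$. Since $g(6/25)>0.29$ and $g(3/4)>27/784>0.03$, we obtain $G(a,u)\ge g(a)-V(f(a))>0.01$. □

We can now prove the main result.

**Theorem 4.3.** *Let $0<\theta\le2/3$, and consider an infinite run that satisfies (1) for all large $k$. Then $(x^k,z^k)$ converges to the analytic center $(x^*,z^*)$, and*

$$\lim_{k\to\infty}\frac{x_i^kz_i^k}{\mu_k}=\begin{cases}4(1-\theta)/(2-\theta)^2,&i\in B\cup N,\\1,&i\in T.\end{cases}$$

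*If $\theta<2/3$, the iterates converge R-linearly.*

**Proof.** By (6), $v^k\le e$ for $k\ge1$. Thus Lemma 3.3 applies for large $k$ with $\gamma_0=\gamma$, and $\Phi_k$ is bounded. Since $\sum_k\sqrt{\mu_k}<\infty$, Lemmas 4.1 and 4.2 show that $G(a_i^k,u_i^k)\to0$ for each $i\in J$.

For large $k$ the pairs $(a_i^k,u_i^k)$ lie in the compact set defined by $u>0$, $\gamma\le\omega u^2\le1$ and $\omega f(a)^2\ge\gamma$. On this set $G$ is continuous and vanishes only at $(1,1)$. Hence $a^k\to e$ and $u^k\to e$, and (13) gives $\xi^k\to e$. The remaining components of $(x^k,z^k)$ vanish on $\mathcal S$, so they are $O(\sqrt{\mu_k})$ by Lemma 3.2. This proves convergence and the limit on $J$.

On $T$, relations (6) and (12) give

$$\|e-v_T^{k+1}\|^2\le\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\,\|e-v_T^k\|^2+O(\sqrt{\mu_k}),$$

so $v_T^k\to e$.

Let $\theta<2/3$. Then $|f'(1)|=\theta/(2-2\theta)<1$, while $V(1)=V'(1)=0<V''(1)$. Near $(1,1)$, therefore, $G$ is at least a positive multiple of $(a-1)^2+(a-u)^2$, and hence of $(u-1)^2$. By (13), $\Phi_k=O(\|u^k-e\|^2+\sqrt{\mu_k})$. Lemma 4.1 now gives

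$$\Phi_{k+1}\le q\Phi_k+O(\sqrt{\mu_k})$$

for some $q\in(0,1)$ and all large $k$. For such $k$, $\Phi_k$ is at least a positive multiple of $\|u^k-e\|^2$. Thus $u^k$ converges R-linearly, and by (13) so does $\xi^k$. □

The next two results give conditions on the starting point under which the hypotheses of Theorem 4.3 hold.

**Corollary 4.4.** *With the default setting of [1], every run is infinite and converges R-linearly to the analytic center.*

**Proof.** We have $\|v\|^2\le n$, initially by the choice of $\mu_0$ and afterwards by (6). As $\theta\le1/2$, we also have $\rho\le\sqrt2$ and $(\rho-1)\sqrt n=(\rho-1)/(2\theta)\le\sqrt2-1$. By (5),

$$\|h\|^2\le\rho\delta^2+(\rho-1)(\rho\|v\|^2-n)\le\sqrt2\,\delta^2+(\sqrt2-1)^2.$$

If $\delta\le1/2$, then $\|h\|^2<0.53$. The new point is therefore positive, and (6) gives

$$\delta_+\le\frac{\|h\|^2}{1+\sqrt{1-\|h\|^2}}<\frac13.$$

In every later step $\|h\|^2<2/5$, so (1) holds for $k\ge2$. □

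**Theorem 4.5.** *For every problem and every $\theta\in(0,2/3]$ there is $\varepsilon_0>0$ with the following property. Each run started with $\mu_0\le\varepsilon_0$ and $\delta\le\varepsilon_0$ is infinite, satisfies (1) for all large $k$, and converges to the analytic center.*

**Proof.** Fix $t$ in the interval $I$ of Lemma 3.1, and let $\mu\to0$, $u\to te$ and $v_T\to e$. Since $1/3\le\omega t^2\le1$, Lemma 3.3 applies with $\gamma_0=1/4$. As $d$ is bounded, (11) gives first $e^Td\to0$ and then $d\to0$. Also $h_T\to0$ by (12). The new point is therefore eventually positive, and

$$u_+\to f(t)e,\qquad(v_+)_T\to e. \tag{17}$$

Put $E=\|u-e\|^2+\|e-v_T\|^2$ and $\Psi=\Phi+\|e-v_T\|^2$. By (17) with $t=1$, there is $\eta\in(0,1/10]$ such that $\mu\le\eta$ and $E\le\eta^2$ imply that the new point is positive with $E_+\le1/100$. Both points then satisfy (1), because $\omega\ge3/4$.

We have $V(r)\ge(r-1)^2/8$ for $|r-1|\le1/10$. Lemmas 4.1 and 4.2, together with (6), (12) and (13), show that such a step satisfies

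$$E_+/8\le\Psi_+\le\Psi+C\sqrt\mu,\qquad\Psi\le C(E+\sqrt\mu)$$

for a constant $C$. Suppose that some iterate $K$ satisfies

$$\mu_K\le\eta,\qquad E_K\le\eta^2,\qquad C(E_K+\sqrt{\mu_K})+C\sum_{k\ge K}\sqrt{\mu_k}\le\eta^2/8. \tag{18}$$

By induction, all later iterates are then positive and satisfy $E_k\le\eta^2$, and hence (1).

It remains to reach (18). Let $t_0=1/\sqrt\omega$ and $t_{k+1}=f(t_k)$, so that $t_k\to1$ by Lemma 3.1. For fixed $K$, apply (17) $K$ times. As $\varepsilon_0\to0$, the first $K$ iterates are positive and $E_K\to|J|(t_K-1)^2$, uniformly over the admissible starts. So (18) holds if we first choose $K$ large and then $\varepsilon_0$ small. Theorem 4.3 completes the proof. □

### 4.3 Sharpness

We first show that the bound on $\theta$ in Theorem 4.3 cannot be increased. Consider

$$\min\ \tfrac12x_4^2,\quad\text{s.t. }x_1+x_2=2,\quad x_3-\eta x_1=1,\quad x\ge0. \tag{19}$$

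**Theorem 4.6.** *Let $2/3<\theta<1$. For every sufficiently small $\eta>0$, problem (19) has an infinite run in which $(x_1^k,x_2^k,x_3^k)$ alternates between two distinct points. If $\theta\le0.72$, all runs with sufficiently close feasible starting data are infinite and have the same two accumulation points. If $\theta\le0.67$, these runs satisfy (1) at every iteration.*

**Proof.** The fourth coordinate is independent of the others, and every step gives $x_4=z_4=\sqrt\mu$. We also start it at this value. For the first three coordinates put $s=z/(\omega\mu)$. Feasibility means

$$x=(1+\tau,\ 1-\tau,\ 1+\eta(1+\tau)),\qquad s_1-s_2+\eta s_3=0,$$

and the step is (7) with $(x,s)$ in place of $(\xi,\sigma)$. It defines a map of $(\tau,s_1,s_3)$ that is independent of $\mu$ and smooth in these variables and in $\eta$.

Let $\eta=0$. The plane $\tau=0$ is invariant, and on it $\sqrt{s_1}$ and $\sqrt{s_3}$ are iterated separately by $f$. Hence

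$$(0,t_+^2,t_-^2)\longleftrightarrow(0,t_-^2,t_+^2)$$

is a cycle, and its two multipliers within the plane equal $\Lambda$. Subtracting the first two equations of (7) and linearizing at $\tau=0$ gives

$$\frac{\partial\tau_+}{\partial\tau}=1-\frac1{2\lambda\sqrt{s_1}}.$$

The third multiplier is therefore

$$\frac{(2\lambda t_+-1)(2\lambda t_--1)}{4\lambda^2t_+t_-}=(1-\theta)^2\Lambda.$$

Since $\Lambda<1$, no multiplier equals $1$. By the implicit function theorem, a nearby positive cycle exists for small $\eta$.

Suppose that $\eta>0$ and that $x$ is constant on this cycle. Then $a=u$ in (8), so each $\sqrt{x_is_i}$ is a fixed point of $f\circ f$. By Lemma 3.1 and continuity, $\sqrt{xs}$ alternates between $(t_+,t_+,t_-)$ and $(t_-,t_-,t_+)$. Dual feasibility at the two points reads

$$t_+^2\left(\frac1{x_1}-\frac1{x_2}\right)+t_-^2\frac\eta{x_3}=0,\qquad t_-^2\left(\frac1{x_1}-\frac1{x_2}\right)+t_+^2\frac\eta{x_3}=0.$$

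As $t_+^4\ne t_-^4$, this forces $\eta=0$, a contradiction. So $x$ takes two distinct values.

If $\theta\le0.72$, then $\kappa\le9/16$ and $\Lambda\ge1-576/343>-1$. All multipliers then lie inside the unit circle, and the cycle is attracting for small $\eta$.

If $\theta\le0.67$, then $\kappa<0.504$, so $t_->0.9$ and $\omega>0.745$. Hence $\omega t_\pm^2>3/5$. For small $\eta$, condition (1) holds strictly on the cycle, and therefore on all runs started close enough to it. □

Our last result shows that positivity of the iterates alone does not imply convergence, however small $\theta$ is.

**Theorem 4.7.** *For every $\theta\in(0,1)$ there is a problem with $Q=0$ and $c=0$, of dimension depending on $\theta$, that has an infinite run in which $x^k$ is periodic and not constant.*

**Proof.** Fix $p\ge4$ with $(p-1)(\omega^{-1}-\omega^{-1/2})>1/4$, and take indices modulo $p$. For a positive $r\in\mathbb R^p$ define the scalars

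$$u_k=\left(\lambda\frac{r_k}{r_{k-1}}+(1-\lambda)\frac{r_{k-1}}{r_k}\right)^{-1},\qquad x_k=u_kr_k,\qquad s_k=\frac{u_k}{r_k}.$$

They satisfy

$$\lambda x_ks_{k-1}+(1-\lambda)x_{k-1}s_k=u_{k-1}, \tag{20}$$

which is (7) for one coordinate. Define $K(r)\in\mathbb R^p$ by $K_l(r)=\sum_kx_ks_{k+l}$. Let $\pi$ be the orthogonal projection of $\mathbb R^p$ onto $H=e^\perp$.

*Step 1. No nonzero $C\in H$ satisfies $C^TK(r)\le0$ for all $r$.* Suppose that such a $C$ exists. Take $r_k=R^{g_k}$ and let $R\to\infty$. Then

$$(x_k,s_k)\to\begin{cases}(1,1),&g_{k-1}=g_k=0,\\(1/\lambda,0),&g_{k-1}=0,\ g_k=1,\\(0,1/(1-\lambda)),&g_{k-1}=0,\ g_k=-1,\\(0,0),&|g_k|<|g_k-g_{k-1}|.\end{cases}$$

For $l\ge2$, let $W_l$ be the block $(1,\frac13,\dots,3^{2-l},0)$ of length $l$. The choice $g=(W_l,-W_{p-l})$ gives

$$C_l\le0\qquad(2\le l\le p-2).$$

The choices $g=(0,W_{p-1})$ and $g=(0,-W_{p-1})$ give

$$\lambda C_0+C_{-1}\le0,\qquad(1-\lambda)C_0+C_1\le0.$$

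The left sides of all these inequalities add up to $e^TC=0$, so each of them vanishes. Hence $C_0\ne0$ and, by (20),

$$C^TK(r)=C_0\sum_k(u_k^2-u_k).$$

This sum takes both signs. For $r_k=\rho^{-k}$, $0\le k<p$, all but one of the $u_k$ equal $\omega^{-1/2}$. The remaining term is at least $-1/4$, so the sum is positive by the choice of $p$. For $r_k=R^k$, $0\le k<p$, with $R$ large, all $u_k$ lie in $(0,1)$ and the sum is negative. This is a contradiction.

*Step 2. The set $\Sigma$ of finite sums of vectors $\pi K(r)$ is all of $H$.* By Step 1, finitely many such vectors generate $H$ as a convex cone. Rounding the coefficients to integers shows that every point of $H$ is within a fixed distance $R_0$ of $\Sigma$.

The directional derivatives of $\pi K$, taken at all $r$, span $H$. Otherwise some nonzero $C\in H$ would make $C^TK(r)$ constant and equal to $C^TK(e)=0$, contrary to Step 1. So for some $j$, the map

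$$(r^1,\dots,r^j)\mapsto\pi K(r^1)+\dots+\pi K(r^j)$$

has a surjective derivative at some point, and $\Sigma$ contains a ball of $H$. Since $\Sigma$ is closed under addition, it contains a ball of radius greater than $R_0$. The translates of this ball by $\Sigma$ lie in $\Sigma$ and cover $H$.

*Step 3. Construction of the problem.* Choose $r$ for which $(x_k)$ is not constant, such as one of the vectors $R^g$ of Step 1 with $R$ large. By Step 2, it belongs to a finite family, with repetitions allowed, whose vectors $K(r)$ add up to a multiple of $e$.

Use one coordinate for each member of the family and each of its $p$ cyclic shifts. This gives positive periodic vectors $x^k,s^k$ for which $(x^j)^Ts^k$ is independent of $j$ and $k$. Every $s^k$ is therefore orthogonal to $L=\operatorname{span}\{x^j-x^0\}$.

Choose $A$ of full row rank with $\ker A=L$, and put $b=Ax^0$, $c=0$, $Q=0$ and $z^k=\omega\mu_ks^k$. All pairs $(x^k,z^k)$ are strictly feasible. By (20), consecutive pairs satisfy (3), so they form the required run. □

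## 5 Conclusion

We have shown that $2/3$ is the largest number $\theta_0$ such that, for every $\theta\le\theta_0$, all infinite runs of the square-root method that eventually satisfy (1) converge. The limit is the analytic center, with or without strict complementarity, and the limits of the products $x_iz_i/\mu$ identify the degenerate indices. In particular, the algorithm of [1] always converges to this solution.

Theorem 4.5 is local, so it does not improve the global iteration bound of [1]. Theorem 4.7 shows that some condition such as (1) is needed, but we have not determined the smallest admissible value of $\gamma$.

## REFERENCES

[1] M. Achache, *A new primal-dual path-following method for convex quadratic programming*. Computational and Applied Mathematics, **25**(1) (2006), 97–110.

[2] J.F. Bonnans and C.C. Gonzaga, *Convergence of interior point algorithms for the monotone linear complementarity problem*. Mathematics of Operations Research, **21** (1996), 1–25.

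[3] H. Bruin, R. Fokkink, G. Gu and C. Roos, *On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization*. arXiv:1409.6108 (2014).

[4] Zs. Darvay, *New interior point algorithms in linear programming*. Advanced Modeling and Optimization, **5**(1) (2003), 51–92.

[5] C.C. Gonzaga and R.A. Tapia, *On the convergence of the Mizuno–Todd–Ye algorithm to the analytic center of the solution set*. SIAM Journal on Optimization, **7** (1997), 47–65.

[6] L.A. Hall and R.J. Vanderbei, *Two-thirds is sharp for affine scaling*. Operations Research Letters, **13** (1993), 197–201.

[7] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*. Journal of Research of the National Bureau of Standards, **49** (1952), 263–265.

[8] O.L. Mangasarian and T.-H. Shiau, *Error bounds for monotone linear complementarity problems*. Mathematical Programming, **36** (1986), 81–89.

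[9] R.D.C. Monteiro and S.J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*. Computational Optimization and Applications, **3** (1994), 131–155.

[10] F. Permenter, *Log-domain interior-point methods for convex quadratic programming*. arXiv:2212.02294 (2022).

[11] T. Tsuchiya and M. Muramatsu, *Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems*. SIAM Journal on Optimization, **5** (1995), 525–551.

[12] S.J. Wright, *Primal-Dual Interior-Point Methods*. SIAM, Philadelphia (1997).
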